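# How Much Mutual Information Can the KSG Estimator Invent?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The KSG estimator is known to underestimate strong dependence, and a large estimate is usually read as evidence of large mutual information. We ask by how much it can overestimate when nothing is assumed about the density. For $N$ samples, $k$ neighbors and dimensions $d_x,d_y$, we show that the largest possible positive bias is
$$\ln\min\{N/k,\ 2^{\min(d_x,d_y)}\ln(eN/k)\},$$
up to a remainder of the order of the logarithm of this quantity, uniformly in all four parameters. For distributions with at most one nat of mutual information, the same formula holds with a third entry $2^{d_x+d_y}$ in the minimum. Thus, if one variable is a scalar, the excess is at most about $\ln\ln N$, whatever the dimension of the other. If both dimensions exceed $\log_2N$, the estimator can return almost its largest possible value on almost independent variables. The lower bounds use smooth, compactly supported densities.

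## I. Introduction

The estimator of Kraskov, Stögbauer and Grassberger (KSG) [1] is a standard tool for measuring dependence between continuous random vectors. Its errors in the two directions have different consequences. An underestimate hides a dependence, whereas an overestimate reports one that does not exist. Earlier work related to these errors falls into three groups.

The first group proves convergence under regularity conditions. Gao, Oh and Viswanath [2] established consistency and a first rate. Zhao and Lai [3] obtained rates for smooth densities that may approach zero or have unbounded support. These bounds depend on smoothness and tail constants that cannot be verified from the data.

The second group concerns underestimation. The estimate never exceeds $\ln(N/k)+O(1)$, so strong dependence requires exponentially many samples [4]. Gorle and Weissman [5] recently computed the limiting bias for Gaussian channels at this threshold. In experiments, the large errors that have been reported are mostly negative [6], [7].

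The third group studies estimators that are conservative by design, such as variational lower bounds [8], together with their limitations [9]. KSG is not built in this way. To our knowledge, the only distribution-free bound on its positive bias is the ceiling $\ln(N/k)+O(1)$ itself.

Our question comes from a contrast drawn in [3]. Zhao and Lai show that the Kozachenko–Leonenko entropy estimator can fail on a smooth density unless it is truncated. They then argue that KSG is robust without truncation, because each of its $N$ summands contributes only $O((\ln N)/N)$. This controls the summand belonging to an unusual sample, but not the effect of that sample on all the other summands. We therefore ask how much mutual information the estimator can report that is not there. The answer has two parts.

Firstly, we bound the positive bias for every density and every sample size. In fixed dimensions, the bound replaces $\ln N$ by $(1+o(1))\ln\ln N$. It depends only on the smaller dimension, and it also holds with high probability.

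Secondly, we construct distributions that attain the bound to leading order for all $N,k,d_x,d_y$. We do this both without constraints and near independence, and the two problems have different answers. The constructions use hubs, that is, samples that are near neighbors of many others [10].

Section II states the upper bound and Section III the lower bounds. Section IV gives two examples of moderate size, and Section V concludes. The main text outlines the proofs, and the appendices give them in full.

## II. Upper Bound on the Bias

Let $\mathcal P$ be the set of laws $P$ of $Z=(X,Y)\in\mathbb R^{d_x}\times\mathbb R^{d_y}$ that have a pdf and finite mutual information $I=D(P\|Q)$, where $Q=P_X\times P_Y$. All distances are in the $\ell_\infty$ norm, and $B(x,r)$ is a closed ball.

Given i.i.d. samples $Z_1,\dots,Z_N$ and $1\le k<N$, let $\epsilon(i)$ be the distance from $Z_i$ to its $k$-th nearest neighbor. Let $n_x(i)$ count the indices $j\ne i$ with $\|X_j-X_i\|<\epsilon(i)$, and define $n_y(i)$ likewise. With $\psi$ the digamma function, the first estimator of [1] is
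$$\hat I=\frac1N\sum_{i=1}^NT(i),\qquad T(i)=\psi(N)+\psi(k)-\psi(n_x(i)+1)-\psi(n_y(i)+1).$$
The counts displayed in [3] also include $j=i$. This almost surely changes $\hat I$ by at most $2/k$, so our theorems cover both conventions.

Throughout, we write
$$M=N/k,\qquad \ell=1+\ln M,\qquad m=\min\{d_x,d_y\},\qquad \phi(t)=\ln(e+\ln t),$$
$$\Gamma=\min\{M,\ 2^m\ell\},\qquad \Gamma_0=\min\{M,\ 2^m\ell,\ 2^{d_x+d_y}\}.$$

**Theorem 1.** *For $P\in\mathcal P$, let*
$$\Delta=\min\{\ln\Gamma+\phi(\Gamma),\ \ln\Gamma_0+\ln(1+I)\}.$$
*Then $\mathbb E[\hat I]\le I+\Delta+9$. Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\hat I\le I+\Delta+16+7\ln(1/\delta).$$

*Proof (Outline).* Up to an error with exponential tails, $T(i)$ is at most $\ln W(Z_i)$, where $W$ is a truncated maximal function of $P$ relative to $Q$. The Donsker–Varadhan inequality transfers bounds on $W$ from $Q$ to $P$ at the cost $I$. A tail bound on $W$ gives the second entry of $\Delta$. The first entry needs a bound on the mean of $W$, which we obtain after deleting a set of $x$ values of probability at most $1/\ell$. See Appendix A. ∎

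Theorem 1 has no smoothness, moment or tail condition. Its constants are absolute, but they have not been optimized and are too large for practical confidence bounds.

Maximal inequalities were used for nearest neighbor entropy estimation by Jiao, Gao and Han [11]. Bounding the logarithm of a maximal likelihood ratio by a relative entropy goes back at least to Barron [12]. A direct use of these ideas in the joint space costs $(d_x+d_y)\ln2$. The product structure of $Q$ is what allows us to replace the sum of the dimensions by their minimum.

## III. Lower Bounds on the Bias

Call $P$ *smooth* if its pdf is infinitely differentiable and compactly supported, and both conditional pdfs are bounded. A smooth law satisfies Assumption 1 of [3]. The laws below, and hence the constants in that assumption, depend on $N$, so there is no conflict with the rates in [3]. The letter $C$ denotes absolute constants.

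**Theorem 2.** *For all $N,k,d_x,d_y$, there is a smooth $P$ with*
$$I\le\frac1{1+\ln\Gamma_0},\qquad \mathbb E[\hat I]\ge\ln\Gamma_0-5\phi(\Gamma_0)-C.$$

*Proof (Outline).* Each vertex of a cube is closer to the center than to any other vertex. Let $X$ and $Y$ be independent random vertices, except on a rare event on which both are at the center. The central samples become everyone's neighbors, and the estimate is about $m\ln2$.

To go further, we repeat this picture at $K$ length scales and choose the active scale as a function of both variables. From either marginal, the hubs at a given scale look $K$ times rarer than they are in the joint space. This adds $\ln K$, and $K$ can be nearly $\min\{\ell,2^{\max(d_x,d_y)}\}$. See Appendix B. ∎

**Theorem 3.** *For all $N,k,d_x,d_y$, there is a smooth $P$ with*
$$\mathbb E[\hat I]-I\ge\ln\Gamma-5\phi(\Gamma)-C.$$

*Proof (Outline).* We attach each ordinary sample to a hub at one of $L$ scales, chosen at random. This choice adds $\ln L$ to the joint entropy. The estimator misses it, because the hub supplies the neighbors at every scale. We can take $L$ nearly as large as $\ell$. See Appendix C. ∎

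The three theorems together answer our question.

**Corollary 1.** *Uniformly in $N,k,d_x,d_y$,*
$$\sup_{P\in\mathcal P}(\mathbb E[\hat I]-I)=\ln\Gamma+O(\phi(\Gamma)),$$
$$\sup_{P\in\mathcal P,\ I\le1}(\mathbb E[\hat I]-I)=\ln\Gamma_0+O(\phi(\Gamma_0)).$$
*For fixed $k,d_x,d_y$, as $\iota\to\infty$,*
$$\sup_N\ \sup_{P\in\mathcal P,\ I\le\iota}(\mathbb E[\hat I]-I)=\ln\iota+O(\ln\ln\iota).$$

*Proof.* Only the last lower bound is not immediate. Apply Theorem 3 with $N=k\lfloor e^{\iota-1}\rfloor$. The bias is at least $\ln\iota-O(\ln\ln\iota)$, and in particular is positive for large $\iota$. By (5) below, $\hat I\le1+\ln M\le\iota$, so $I\le\iota$. ∎

Table I lists the leading terms for fixed $k$.

**Table I. Largest positive bias of the KSG estimator**

| Setting | All of $\mathcal P$ | $I\le1$ |
|---|---|---|
| $d_x,d_y$ fixed | $\ln\ln N$ | bounded |
| $d_y=1$, worst $d_x$ | $\ln\ln N$ | $\ln\ln N$ |
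| $d_x=d_y=d$, $N\le2^d$ | $\ln N$ | $\ln N$ |
| $d_x=d_y=d$, $2^d\le N\le e^{2^d}$ | $d\ln2+\ln\ln N$ | $d\ln2+\ln\ln N$ |
| $d_x=d_y=d$, $N\ge e^{2^d}$ | $d\ln2+\ln\ln N$ | $2d\ln2$ |

A center surrounded by many separated points is the standard example showing that maximal inequalities for general measures have exponentially large constants [13], [14]. Our problem has an additional constraint: the reference measure must be the product of the marginals of $P$. Every hub therefore also enlarges the marginal counts. The multiscale constructions are designed to overcome this constraint.

## IV. Numerical Examples

The effect is already large for ordinary sample sizes. We take $N=1000$, $k=3$ and $d_x=d_y=30$. The numbers below are evaluations of analytic bounds, not simulations. For comparison, the ceiling of the estimator on data without ties is $\psi(N)-\psi(k+1)\approx5.65$ [5].

### A. Three imputed rows

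Draw 997 samples uniformly from $[-1,1]^{60}$, so that $X$ and $Y$ are independent. Put the other three at the origin, as happens when missing rows are filled with the population mean.

Each uniform sample has $\epsilon(i)\le1$. Two independent uniform coordinates are within distance 1 with probability $3/4$. Hence each marginal count of a uniform sample has mean at most $3+1000(3/4)^{30}<3.18$. The three other summands are at least $\psi(3)-\psi(1000)$. By concavity of $\psi$,
$$\mathbb E[\hat I]\ge0.997\,[\psi(1000)+\psi(3)-2\psi(4.18)]-0.003\,[\psi(1000)-\psi(3)]>5.1.$$

### B. A two-component mixture

Let $P$ be uniform on $[-1,1]^{60}$ with probability $0.99$, and uniform on $[-0.001,0.001]^{60}$ otherwise. Given the component, $X$ and $Y$ are independent. Thus $I$ is at most the entropy of the component, and $I<0.06$.

Except with probability at most $0.003$, at least three of the other 999 samples come from the small component. In that case $\epsilon(i)\le1.001$, and $\epsilon(i)\le0.002$ if sample $i$ also comes from the small component. The marginal counts at these radii have means below $10.2$. Therefore
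$$\mathbb E[\hat I]\ge\psi(1000)+\psi(3)-2\psi(11.2)-0.006\,[\psi(1000)-\psi(1)]>3.$$

## V. Conclusion

We have determined, to leading order and for all sample sizes and dimensions, how far the KSG estimator can overestimate mutual information. One low-dimensional variable limits the excess to about $\ln\ln N$. With two high-dimensional variables, almost the whole estimate can be spurious.

We have not determined the exact remainder in Corollary 1, or the answer when the bound on $I$ and the dimensions grow together. For Euclidean marginal norms, [14] suggests that kissing numbers should take the place of the powers of two.

## Appendix A. Proof of Theorem 1: the upper bound

In all appendices we assume $d_x=m$, by symmetry. Let $\theta=1/M$, and define
$$F(x,r)=P_X(B(x,r)),\qquad G(y,r)=P_Y(B(y,r)),\qquad H(z,r)=P(B(z,r)).$$
These functions are continuous because $P$ has a pdf. With $F_\theta=\max\{F,\theta\}$ and $G_\theta=\max\{G,\theta\}$, put
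$$W(z)=\sup_{r>0}\frac{H(z,r)}{F_\theta(x,r)G_\theta(y,r)}.$$
Letting $r\to\infty$ shows $W\ge1$, and $H\le F$ shows $W\le M$.

We use three standard facts. The first is the Donsker–Varadhan inequality [15]: for $U$ bounded above and away from zero,
$$\mathbb E_P[\ln U]\le I+\ln\mathbb E_Q[U].\tag{1}$$
The second is the $\ell_\infty$ form of Stone's cone argument [16]: if $x$ and $\tilde x$ lie in the same orthant with vertex $x'$, then
$$\|x-\tilde x\|\le\max\{\|x-x'\|,\|\tilde x-x'\|\}.\tag{2}$$
For the third, let $\mu$ be a measure of total mass at most $\alpha$, let $\rho$ be a measurable real function, and put $c(x)=\mu\{\tilde x:\rho(\tilde x)\le\rho(x)\}$. Since $\mu\{c\le t\}\le t$, for $0<\tau\le\alpha$ we have
$$\int\frac{\mu(dx)}{\max\{c(x),\tau\}}\le\int_0^\alpha\frac{dt}{\max\{t,\tau\}}=1+\ln\frac\alpha\tau.\tag{3}$$

The following lemmas are proved at the end of this appendix.

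**Lemma 1.** *We have $\mathbb E[\hat I]\le\mathbb E_P[\ln W]+4$. With probability at least $1-\delta$, $\hat I\le\mathbb E_P[\ln W]+1+7\ln(4/\delta)$.*

**Lemma 2.** *For all $u>0$, $Q(W>u)\le3\Gamma_0/u$.*

**Lemma 3.** *There is a Borel set $S\subset\mathbb R^m$ with $P_X(S^c)\le1/\ell$ such that, for all $x'$ and all $s>0$,*
$$\int_{S\cap B(x',2s)}\frac{P_X(dx)}{F_\theta(x,\max\{s,\|x-x'\|\})}\le10\cdot2^m(m+\ln\ell).$$

By Lemma 1, it suffices to show that $\mathbb E_P[\ln W]\le I+\Delta+5$.

**The second entry of $\Delta$.** Lemma 2 gives $\mathbb E_Q[(W/(3\Gamma_0))^t]\le1/(1-t)$ for $0<t<1$. Taking $t=(I+1)/(I+2)$ and using (1),
$$\mathbb E_P[\ln W]\le\ln(3\Gamma_0)+\frac{I+2}{I+1}\big(I+\ln(I+2)\big)\le I+\ln\Gamma_0+\ln(1+I)+4.$$

**The first entry of $\Delta$.** If $\Gamma=M$, the bound $W\le M$ suffices. Suppose that $\Gamma=2^m\ell$. Since $F_\theta$ and $G_\theta$ are nondecreasing in the radius,
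$$W(z)\le\int\frac{P(dz')}{F_\theta(x,\rho)G_\theta(y,\rho)},\qquad\rho=\|z-z'\|.\tag{4}$$
We integrate (4) against $Q$ over $\{x\in S\}$ and split the domain into two regions.

In the region $\|x-x'\|\le2\|y-y'\|$, use $G_\theta(y,\rho)\ge G_\theta(y,\|y-y'\|)$. Integrate over $x$ first, by Lemma 3 with $s=\|y-y'\|$. The remaining factor is
$$\iint\frac{P_Y(dy')P_Y(dy)}{G_\theta(y,\|y-y'\|)}\le\ell,$$
by (3) applied to the integral over $y'$.

In the other region, $\rho=\|x-x'\|$ and $y\in B(y',\rho/2)\subset B(y,\rho)$. The integral of $1/G_\theta(y,\rho)$ over these $y$ is therefore at most 1. The remaining integral over $x'$ and $x$ is at most $\ell$, again by (3).

Let $U=W$ on $\{x\in S\}$ and $U=1$ elsewhere. We have shown that
$$\mathbb E_Q[U]\le12\cdot2^m\ell(m+\ln\ell)\le24\,\Gamma\ln\Gamma.$$
By (1),
$$\mathbb E_P[\ln W]\le\mathbb E_P[\ln U]+P_X(S^c)\ln M\le I+\ln\Gamma+\phi(\Gamma)+5.$$
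This proves Theorem 1. ∎

### A. Proof of Lemma 1

Almost surely there are no ties, so $n_x+1\ge k$ and $n_y+1\ge k$. On $[1,\infty)$, the function $\ln t-\psi(t)$ is decreasing and takes values in $(0,1)$. Hence
$$T(i)\le1+\ln\frac{Nk}{(n_x+1)(n_y+1)}\le1+\ln W(Z_i)+\ln(V_1V_2V_3),\tag{5}$$
where, omitting the index $i$,
$$V_1=\frac\theta{H(Z_i,\epsilon)},\qquad V_2=\frac{NF_\theta(X_i,\epsilon)}{n_x+1},\qquad V_3=\frac{NG_\theta(Y_i,\epsilon)}{n_y+1}.$$

We claim that each of $V_1,V_2,V_3$ exceeds $u\ge1$ with probability at most $1/u$. Condition on $Z_i$. The variables $H(Z_i,\|Z_j-Z_i\|)$, $j\ne i$, are i.i.d. uniform on $[0,1]$. If $V_1>u$, at least $k$ of them are below $\theta/u$. Markov's inequality gives the claim for $V_1$.

Let $U_{(1)}<\dots<U_{(N-1)}$ be the order statistics of the i.i.d. uniform variables $F(X_i,\|X_j-X_i\|)$, and let $U_{(N)}=1$. We have $F(X_i,\epsilon)\le U_{(n_x+1)}$ and $N\theta\le n_x+1$. Therefore
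$$V_2\le\max_{1\le j\le N}\frac{NU_{(j)}}j.$$
Read in decreasing order of $j$, the sequence $NU_{(j)}/j$ is a nonnegative martingale starting at 1. Doob's inequality gives the claim for $V_2$, and the same argument applies to $V_3$.

The claim implies $\mathbb E[\ln V_a]\le1$ for $a=1,2,3$, which proves the first statement.

It also implies $\mathbb E[V_a^{1/2}]\le2$. Let $\bar V$ be the average of $\ln(V_1V_2V_3)$ over $i$. Jensen's and Hölder's inequalities give $\mathbb E[e^{\bar V/6}]\le2$, so $\bar V\le6\ln(4/\delta)$ except with probability $\delta/2$. The variables $\ln W(Z_i)$ are i.i.d. in $[0,\ln N]$. By Hoeffding's inequality, except with probability $\delta/2$, their average exceeds its mean by at most
$$\ln N\sqrt{\frac{\ln(2/\delta)}{2N}}\le\ln\frac4\delta.$$
The second statement now follows from (5). ∎

### B. Proof of Lemma 2

We first recall the weak type inequality for centered cubes; see [14] for general norms. For probability measures $\mu,\nu$ with pdfs on $\mathbb R^d$,
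$$\mu\{x:\nu(B(x,r))>u\,\mu(B(x,r))\text{ for some }r>0\}\le2^d/u.\tag{6}$$

To prove it, note that the set in (6) is the increasing union, as $\eta\downarrow0$, of
$$E_\eta=\{x:\|x\|\le1/\eta,\ \nu(B(x,r))>u\,\mu(B(x,r+\eta))\text{ for some }r>0\}.$$
Choose a finite $\eta$-net $x_1,x_2,\dots$ in $E_\eta$, with corresponding radii $r_1\ge r_2\ge\cdots$. Go through the list and keep $x_i$ unless it lies in a ball $B(x_j,r_j)$ already kept. The kept balls, enlarged by $\eta$, cover $E_\eta$. Any two kept centers satisfy $\|x_i-x_j\|>\max\{r_i,r_j\}$, so by (2) no point lies in more than $2^d$ kept balls. Summing over these balls gives $u\,\mu(E_\eta)\le2^d$, which proves (6).

We now treat the three entries of $\Gamma_0$. The bound $Q(W>u)\le M/u$ follows from $W\le M$. The bound $2^{d_x+d_y}/u$ follows from (6) with $\mu=Q$ and $\nu=P$.

For the remaining entry, fix $y$. For integers $0\le j\le\ln M$, the set
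$$A_j=\{y':G(y,\|y'-y\|)\le e^{-j}\}$$
has $P_Y$-probability $e^{-j}$. Let $\nu_j$ be the law of $X$ given $Y\in A_j$. For each $r$, one of these $j$ satisfies $e^{-j-1}<G_\theta(y,r)\le e^{-j}$. Then $B(y,r)\subset A_j$, and
$$H(z,r)\le e^{-j}\nu_j(B(x,r))\le e\,G_\theta(y,r)\,\nu_j(B(x,r)).$$
There are at most $\ell$ values of $j$. Applying (6) to each gives $P_X\{x:W(x,y)>u\}\le e\,2^m\ell/u$. Integrating over $y$ completes the proof. ∎

### C. Proof of Lemma 3

For $j\in\mathbb Z$, partition $\mathbb R^m$ into the cubes $2^j(n+[0,1)^m)$, indexed by $n\in\mathbb Z^m$. Two cubes of the same level $j$ are *near* each other if their indices differ by at most 8 in every coordinate. A cube $A$ of level $j$ is *expanding* if $P_X(A)\ge\theta$ and every $x\in A$ satisfies
$$F(x,2^{j+4})\ge2F(x,2^{j-1}).\tag{7}$$
Put $\beta=1/(10\cdot17^m\ell^2)$. At every level, delete each cube $A'$ that is near an expanding cube $A$ with $P_X(A')\le\beta P_X(A)$. Let $S$ be the set that remains.

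**The deleted mass.** Suppose that $x$ lies in expanding cubes of levels $j_1<\dots<j_n$, all congruent modulo 5. Then $F(x,2^{j_1+4})\ge\theta$, and (7) gives
$$F(x,2^{j_{i+1}+4})\ge2F(x,2^{j_i+4}).$$
Hence $n\le1+\log_2M\le2\ell$. Each point thus lies in at most $10\ell$ expanding cubes, so the masses of all expanding cubes sum to at most $10\ell$. Each cube is near $17^m$ cubes. It follows that $P_X(S^c)\le17^m\beta\cdot10\ell=1/\ell$.

**The integral.** Choose $j$ with $s/2<2^j\le s$. The ball $B(x',2s)$ is covered by a block of $9^m$ mutually near cubes of level $j$. List them as $A_1,A_2,\dots$ in decreasing order of mass, and put $w=P_X(A_{2^m+1})$.

For $x\in A_i$ we have $A_i\subset B(x,s)$, so the denominator in the lemma is at least $P_X(A_i)$. The first $2^m$ cubes therefore contribute at most $2^m$. Let $E$ be the intersection of $S$ with the union of the other cubes. Its mass is at most $9^mw$, and we may assume $w>0$.

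We claim that the denominator is at least $\beta w$ on $E$. This is clear if $w<\theta$, so suppose that $w\ge\theta$. Two of the cubes $A_1,\dots,A_{2^m+1}$ have indices that agree modulo 2 in all coordinates. Any points $x$ and $\tilde x$, one from each of these cubes, satisfy
$$2^j<\|x-\tilde x\|<9\cdot2^j.$$
The balls $B(x,2^{j-1})$ and $B(\tilde x,2^{j-1})$ are then disjoint, and both lie in $B(x,2^{j+4})\cap B(\tilde x,2^{j+4})$. The center of the lighter ball satisfies (7). So the two cubes cannot both contain a point violating (7), and one of them is expanding. Its mass is at least $w$. Every cube of the block with mass at most $\beta w$ has therefore been deleted, which proves the claim.

Split $E$ into $2^m$ parts according to the orthants with vertex $x'$. Let $\mu$ be the restriction of $P_X$ to one part. By (2), every $x$ in that part satisfies
$$F(x,\|x-x'\|)\ge\mu\{\tilde x:\|\tilde x-x'\|\le\|x-x'\|\}.$$
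By (3) with $\alpha=9^mw$ and $\tau=\beta w$, the part contributes at most $1+\ln(9^m/\beta)$. The whole integral is at most
$$2^m\big(2+\ln(10\cdot153^m\ell^2)\big)\le10\cdot2^m(m+\ln\ell).\qquad∎$$

## Appendix B. Proof of Theorem 2: nearly independent variables

The next lemma, proved at the end of this appendix, reduces both lower bounds to calculations with finitely many points.

**Lemma 4.** *Let $Z_0=(X_0,Y_0)$ have finite support, mutual information $I_0$, and ball probabilities $F_0,G_0,H_0$. Let $R\ge0$ be a random radius with finitely many values, defined jointly with $Z_0$. Suppose that $H_0(Z_0,R)\ge h>0$ almost surely, and put $\lambda=8\phi(1/h)$. If $Mh\ge2\lambda$, there is a smooth $P$ with $I\le I_0$ and*
$$\mathbb E[\hat I]\ge\mathbb E\left[\ln\frac h{F_0(X_0,R)G_0(Y_0,R)}\right]-\ln\lambda-12.$$

**A trivial case.** There is always a smooth law with $I=0$ and $\mathbb E[\hat I]\ge-C$. If $M\ge16$, apply Lemma 4 to a point mass with $h=1$. If $M<16$, any smooth product law will do, since $\hat I\ge\psi(k)-\psi(N)\ge-1-\ln M$. We may thus assume that $g=\ln\Gamma_0$ exceeds a large absolute constant.

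**Encoding.** For an integer *label* $u$ and a finite string $\xi$ of *digits* in $\{0\}\cup\{\pm1\}^d$, define
$$[u;\xi]=ue_1+\sum_{i\ge1}10^{-i}\xi_i\in\mathbb R^d,$$
where $e_1$ is the first basis vector. Labels from other finite sets are first numbered by integers. Let $r_j=1.5\cdot10^{-j}$ if $\xi_j\ne0$, and $r_j=0.5\cdot10^{-j}$ if $\xi_j=0$. Then
$$[u';\xi']\in B([u;\xi],r_j)\iff u'=u,\quad\xi'_i=\xi_i\ \ (i<j),\quad\xi'_j\in\{0,\xi_j\}.\tag{8}$$
Indeed, points with different labels are at least $7/9$ apart. If the labels agree and the digits first differ at position $i$, the distance is within $\frac29\,10^{-i}$ of $10^{-i}\|\xi_i-\xi_i'\|$. This last norm equals 2 for two distinct vertices and 1 for a vertex and zero.

**Construction.** Fix positive integers $a\le2^{d_x}$, $b\le2^{d_y}$ and $K$ with $\max\{a,K\}\le b$, and put $p=K/b$. Generate the following two collections independently.

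- Choose $s$ uniformly from $\{0,\dots,K-1\}$, and then $u$ uniformly from $(ab)^{K-1-s}$ values. Choose $2K-1$ independent digits $\xi_i$ uniformly from $a$ fixed vertices of $\{\pm1\}^{d_x}$.
- Choose $t$ uniformly from $\{0,\dots,K-1\}$, and then $v$ uniformly from $(ab)^{K-1-t}$ values. Choose $2K-1$ independent digits $\zeta_i$ uniformly from $b$ fixed vertices of $\{\pm1\}^{d_y}$.

Let $j=s+t+1$. With probability $p$, independently of everything else, overwrite both $\xi_j$ and $\zeta_j$ by zero. Set
$$X_0=[(s,u);\xi],\qquad Y_0=[(t,v);\zeta],\qquad R=r_j.$$
The radius $r_j$ is the same for both strings.

Let $\Theta=(s,t)$ if the overwriting occurs, and let $\Theta$ be a fixed extra symbol otherwise. Given $\Theta$, the variables $X_0$ and $Y_0$ are independent. So $I_0$ is at most the entropy of $\Theta$, and
$$I_0\le p\ln(eK^2/p).\tag{9}$$

Consider an independent copy of the construction, before overwriting. It matches the label and first $j-1$ digits of $X_0$ with probability $\alpha_x$, and those of $Y_0$ with probability $\alpha_y$, where
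$$\alpha_x=K^{-1}(ab)^{-(K-1-s)}a^{-(s+t)},\qquad\alpha_y=K^{-1}(ab)^{-(K-1-t)}b^{-(s+t)}.$$
If it matches both and is then overwritten, it lies in $B(Z_0,R)$, by (8). Hence
$$H_0(Z_0,R)\ge p\alpha_x\alpha_y=\frac1{Kb\,(ab)^{2(K-1)}}=:h.$$

The first $j-1$ digits of $X_0$ are nonzero. A copy in $B(X_0,R)$ must therefore match them, and the label, before overwriting. In addition, its $j$-th digit must either be drawn equal to $\xi_j$ or be overwritten. The latter requires the same value of $t$, and has probability $p/K=1/b$. Thus
$$F_0(X_0,R)\le\alpha_x(1/a+1/b)\le2\alpha_x/a.$$
In the same way $G_0(Y_0,R)\le2\alpha_y/b$. It follows that
$$\frac h{F_0G_0}\ge\frac{pab}4=\frac{aK}4.\tag{10}$$

**Choice of parameters.** Take
$$a=\min\{2^m,\lfloor\Gamma_0/g^4\rfloor\},\qquad K=\lfloor\Gamma_0/(ag^4)\rfloor,\qquad b=\max\{a,\lceil g^3K\rceil\}.$$
Then $K\ge1$, $aK\ge\Gamma_0/(2g^4)$, $p\le g^{-3}$, and $a,b,K\le\Gamma_0$. Consequently $\ln(1/h)\le4Kg\le\Gamma_0$ and $\lambda\le9g$. We check that $b\le2^{d_y}$ and $Mh\ge g^4$.

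- If $a<2^m$, then $K=1$ and $b=a<2^{d_y}$. Also $Mh=M/a\ge g^4$.
- If $a=2^m$, then $g^3K\le\Gamma_0/2^m\le2^{d_y}$, so $b\le2^{d_y}$. Since $\Gamma_0\le2^m\ell$, we have $1\le K\le\ell/g^4$. Thus $\ln(Mh)\ge\ell-1-4\ell/g^3\ge\ell/2\ge g^4/2$.

Since $g^4\ge2\lambda$, Lemma 4 applies. By (9),
$$I\le g^{-3}(1+2g+3\ln g)\le\frac1{1+g}.$$
By (10),
$$\mathbb E[\hat I]\ge\ln\frac{\Gamma_0}{8g^4}-\ln(9g)-12\ge g-5\ln g-C.$$
This proves Theorem 2. ∎

### A. Proof of Lemma 4

Let $n=N-1$, $J=\lfloor nh/(\lambda k)\rfloor$ and $\nu=n/J$. The condition $Mh\ge2\lambda$ gives $J\ge1$, and hence
$$\lambda k\le\nu h\le2\lambda k.\tag{11}$$
Define
$$X=X_0+\Omega\kappa e_1+E_x,\qquad Y=Y_0+E_y.$$
Here $\kappa$ is uniform on $\{1,\dots,J\}$, and $E_x,E_y$ have infinitely differentiable pdfs supported in balls of radius $\sigma$ around zero. The variables $\kappa$, $E_x$, $E_y$ and $(Z_0,R)$ are independent.

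Choose $\sigma$ so small that, for each value $r$ of $R$, no distance between atoms of $X_0$, or between atoms of $Y_0$, lies in $(r,r+4\sigma]$. Choose $\Omega$ so large that any two samples with different $\kappa$ have an $x$-distance exceeding both their $y$-distance and $\max R+2\sigma$.

Each conditional pdf is a mixture of translates of a noise pdf, so the law is smooth. Data processing gives $I\le I_0$.

Condition on all variables that generate the first sample, and abbreviate $F_0=F_0(X_0,R)$ and $G_0=G_0(Y_0,R)$. Both are at least $h$. Define the following counts among the other $n$ samples, whose variables are marked by primes.

| Count | Condition | Mean |
|---|---|---|
| $A$ | $\kappa'=\kappa$ | $\nu$ |
| $A_x$ | $\kappa'=\kappa$, $X_0'\in B(X_0,R)$ | $\nu F_0$ |
| $A_y$ | $Y_0'\in B(Y_0,R)$ | $nG_0$ |
| $A_z$ | $\kappa'=\kappa$, $Z_0'\in B(Z_0,R)$ | at least $\nu h$ |

All four means are at least $\lambda k$. The Chernoff bound gives
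$$\Pr(A_z<k)\le e^{-\lambda k/8}\le\frac1{e+\ln(1/h)}.\tag{12}$$

If $A_z\ge k$, then $\epsilon\le R+2\sigma$. By the choice of $\sigma$ and $\Omega$, this gives $n_x\le A_x$ and $n_y\le A_y$.

In all cases $n_x\le A+k-1$. Indeed, a sample with $\kappa'\ne\kappa$ that is counted in $n_x$ has joint distance less than $\epsilon$, and there are at most $k-1$ such samples.

Use $\psi(t)\le\ln t\le\ln c+t/c$, with $c=\nu F_0$ when $A_z\ge k$ and $c=\nu$ otherwise. This gives
$$\psi(n_x+1)\le\ln(\nu F_0)+\frac{A_x+1}{\nu F_0}+\frac{A+k}\nu+\mathbf 1(A_z<k)\ln\frac1h.$$
By (12), the conditional mean of $\psi(n_x+1)$ is at most $\ln(\nu F_0)+5$. The same argument, using $n_y+1\le2n$ when $A_z<k$, bounds the conditional mean of $\psi(n_y+1)$ by $\ln(nG_0)+5$.

Finally, $\psi(N)+\psi(k)\ge\ln(nk)-1$. By (11), the conditional mean of $T(1)$ is at least
$$\ln\frac k{\nu F_0G_0}-11\ge\ln\frac h{F_0G_0}-\ln\lambda-12.$$
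Taking expectations proves the lemma. ∎

## Appendix C. Proof of Theorem 3: unrestricted mutual information

If $\Gamma=\Gamma_0$, Theorem 2 gives the result, since its law has $I\le1$. Suppose therefore that $2^{d_x+d_y}<\Gamma$. By the trivial case in Appendix B, we may also assume that $g=\ln\Gamma$ is large.

Put $a=2^m$ and $q=a+1$. Then $q\le a^2<\Gamma\le a\ell$, so $a<\ell$. Also $\Gamma\ge\ell$. Hence
$$\ln q\le g,\qquad\ln\ell\le g\le2\ln\ell.$$
Let $p=1/g$ and $L=\lfloor\ell/(4g)\rfloor\ge\ell/(8g)$.

**Construction.** Identify the alphabet $\mathcal A=\{0\}\cup\{\pm1\}^m$ with the group $\mathbb Z_q$. Generate strings $\omega,\xi,\zeta\in\mathcal A^L$ and a radius $R$ as follows.

- *Hub, with probability $p$.* Choose $\omega$ uniformly. Set $\xi=\zeta=\omega$ and $R=0$.
- *Satellite, with probability $1-p$.* Choose $j$ uniformly from $\{1,\dots,L\}$, and $\omega$ uniformly subject to $\omega_j=0$. Set $\xi_i=\zeta_i=\omega_i$ for $i<j$. Choose $\xi_j$ and $\zeta_j$ independently and uniformly from $\mathcal A\setminus\{0\}$. Choose all later digits of $\xi$ and $\zeta$ independently and uniformly from $\mathcal A$. Set $R=1.5\cdot10^{-j}$.

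With $u$ independent and uniform on $\mathcal A^L$, set
$$X_0=[u;\xi],\qquad Y_0=[u+\omega;\zeta],$$
where the sum is taken in $\mathbb Z_q^L$. If $d_y>m$, pad $Y_0$ with zero coordinates. Each label alone is independent of the strings, while the two labels together reveal $\omega$.

The point $Z_0$ determines $u,\omega,\xi,\zeta$. It is a hub exactly when $\xi=\omega$. Otherwise $j$ is the first position at which these two strings differ. Each hub atom thus has mass
$$h=pq^{-2L}.$$
By (8), $B(Z_0,R)$ contains the hub with the same $(u,\omega)$. So $H_0(Z_0,R)\ge h$.

**The bias.** Each marginal has at most $q^{2L}$ atoms. Writing $P_0(z)$ for the mass of a joint atom, we obtain
$$I_0\le\mathbb E\big[\ln\big(q^{4L}P_0(Z_0)\big)\big].\tag{13}$$
Given the type, and $j$ for a satellite, each of $\xi$ and $\zeta$ is uniform on at least $aq^{L-1}$ strings. Every marginal atom therefore has mass at most $(q/a)q^{-2L}\le\frac32q^{-2L}$.

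For a hub, $F_0G_0\le\frac94q^{-4L}$ and $P_0(Z_0)=h$. For a satellite, (8) shows that each marginal ball contains at most $2q^{L-j}$ atoms, so $F_0G_0\le9q^{-2L-2j}$. The mass of the satellite is
$$P_0(Z_0)=(1-p)\,L^{-1}q^{-L}q^{-(L-1)}a^{-2}q^{-2(L-j)}\le\frac{q^{2j+1-4L}}{La^2}.$$
It follows that
$$\frac h{F_0G_0\,q^{4L}P_0(Z_0)}\ge\begin{cases}4/9&\text{for a hub},\\[4pt]\dfrac{pLa^2}{9q}\ge\dfrac{pLa}{14}\ge\dfrac\Gamma{112g^2}&\text{for a satellite}.\end{cases}\tag{14}$$

We have $\ln(1/h)\le\ell/2+\ln g$. For large $g$, this gives $\lambda\le9g$ and $Mh\ge e^{\ell/2-1}/g\ge2\lambda$. Lemma 4, together with (13) and (14), yields a smooth law with
$$\mathbb E[\hat I]-I\ge\Big(1-\frac1g\Big)\ln\frac\Gamma{112g^2}-\frac1g\ln\frac94-\ln(9g)-12\ge g-3\ln g-C.$$
This proves Theorem 3. ∎
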